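\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{\bf Minimax estimation of network models with low rank effects and arbitrary covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edges of a network are usually explained partly by observed covariates and partly by latent traits of the nodes. Wu, Levina and Zhu (2017) described this by a generalized linear model with a rank $r$ effects matrix, and proved that nuclear norm constrained maximum likelihood estimates the mean matrix consistently under boundedness assumptions alone. Later work obtained the mean squared error $r/n$ on $n$ nodes by convex methods, under conditions that separate the covariates from low rank matrices. We show that no such condition is needed. One convex program, with a layered nuclear norm built from the covariates, attains the minimax rate $r/n$ under the original assumptions. The bound has no logarithmic factor, holds for every rank and design, and does not depend on the number of covariates. The running time is polynomial in all dimensions. The result extends to unknown rank, misspecified models, and sparse binary networks down to bounded degree. We also show that the ordinary nuclear norm can have error of order $n^{-1/2}$ under every tuning, already with rank one and one covariate.
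\end{abstract}

\section{Introduction}
Network data rarely consist of the edges alone. A friendship network may come with the interests that each pair of users share, and a trade network with distances and tariffs. Such covariates tend to be related to the unobserved traits that also drive the connections. Shared interests, for instance, are largely determined by a few latent tastes, so the covariate matrix may itself be close to low rank.

A basic task is to estimate the mean $P$ of the $n\times n$ adjacency matrix. Wu, Levina and Zhu (2017), henceforth WLZ, modeled its natural parameter as a matrix of rank $r$ plus a linear combination of $m$ covariates. Their main result, Theorem 3.1, states that the nuclear norm constrained maximum likelihood estimator satisfies $n^{-2}\|\wt P-P\|_F^2\to0$ in probability when the effects, coefficients and covariates are bounded. For binary edges their proof gives the rate $\sqrt{r/n}$, as in Davenport et al.\ (2014).

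Faster rates are known in several settings. Without covariates, the nuclear norm attains $r/n$ up to logarithms (Koltchinskii et al., 2011; Lafond, 2015). Ma, Ma and Yuan (2020) obtained $r/n$ in a logistic latent space model, assuming that the stable rank of the covariate is at least a large multiple of $r$. For panel and network regressions, Moon and Weidner (2018) and Zeleneev and Zhang (2025) proved fast rates under restricted strong convexity. Robin et al.\ (2020) allow many covariates with sparse coefficients. Their bounds contain the entrywise $\ell_1$ norm of a covariate, which is of order $n^2$ for a dense one.

Another approach keeps the rank constraint. Rank constrained least squares predicts at a nearly optimal rate for every design (Law et al., 2021), but it is a non-convex problem. One can also search a grid of coefficient vectors and solve a problem without covariates at each point, at a cost exponential in $m$.

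Here we attain the exact minimax rate by convex optimization, with no separation condition and with $r$ and $m$ unrestricted. To our knowledge this is the first estimator to do so in time polynomial in $n$, $r$ and $m$. We split the space of matrices into layers of geometrically growing size, chosen so that low rank structure in the leading covariates falls in small layers. Small layers contain little noise and can be penalized lightly. We also prove that a change of penalty is necessary, since the slow rate of the WLZ estimator is real.

Adapting a penalty to the design has precedents in sparse regression, notably the iterative peeling and rescaling of Kelner et al.\ (2023, 2024). Agarwal et al.\ (2026) split a matrix into blocks along subspaces given by node covariates and treat the blocks separately. Our negative result is a matrix counterpart of slow rate examples for the lasso (Dalalyan et al., 2017; Zhang et al., 2017). The main new ingredient is the multiscale construction, together with Lemma \ref{lem:key}, which replaces restricted strong convexity and holds for every design.

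Section \ref{sec:model} describes the model and the estimator, and Section \ref{sec:theory} states the guarantees. Section \ref{sec:synthetic} analyzes a synthetic network on which the ordinary nuclear norm is slow. Section \ref{sec:disc} discusses limitations. The Appendix contains the proofs.

\section{Generalized linear models with a layered nuclear norm}\label{sec:model}
For matrices, $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms, and $\sigma_k$ is the $k$-th largest singular value. The norms $\|\cdot\|_1$ and $\|\cdot\|_{\max}$ are entrywise, and $\ip{B}{B'}=\operatorname{tr}(B^\top B')$.

\subsection{The low rank effects model}
Each entry $A_{ij}$ of the adjacency matrix follows a nondegenerate exponential family, with density $\exp\{\eta^*_{ij}a-b(\eta^*_{ij})\}$ with respect to a fixed measure. Thus $P=\E A=b'(\eta^*)$ entrywise. We assume that the pairs $(A_{ij},A_{ji})$, $i\le j$, are independent. This covers directed networks, undirected networks, and any dependence between reciprocal edges. Put
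\[
\ell(\eta)=\sum_{ij}\{A_{ij}\eta_{ij}-b(\eta_{ij})\},\qquad
\KL(\eta)=\E\ell(\eta^*)-\E\ell(\eta)
\]
for fixed $\eta$, so that $\KL$ is the sum of the entrywise Kullback--Leibler divergences from the truth.

The covariates are fixed vectors $x_{ij}\in\mathbb R^m$, arranged in matrices $X_k=[x_{ijk}]$. With $\cX\otimes\beta=\sum_k\beta_kX_k$, the model is
\begin{equation}\label{eq:model}
\eta^*=\Theta^*+\cX\otimes\beta^*,\qquad \rank(\Theta^*)\le r .
\end{equation}
The WLZ estimator is $\wt P=b'(\wt\Theta+\cX\otimes\wt\beta)$, where
\begin{equation}\label{eq:wlz}
(\wt\Theta,\wt\beta)\in\operatorname*{arg\,max}_{\|\Theta\|_*\le R}\ \ell(\Theta+\cX\otimes\beta).
\end{equation}

We suppose that all $\eta^*_{ij}$ lie in a known interval $\cI$, in one of two settings.
\begin{itemize}
\item[S1.] (General edges.) $\cI$ is a fixed compact interval of positive length in the interior of the natural parameter space, and $\rho=1$.
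\item[S2.] (Sparse binary edges.) $b(\eta)=\log(1+e^\eta)$ and $\cI=[\log\rho-K,\log\rho+K]$, with $K>0$ fixed and $1/n\le\rho\le1$.
\end{itemize}
In both, $b''$ lies between two constant multiples of $\rho$ on $\cI$. Write $D=\rho n$. In S2 this is the order of the expected degree.

\subsection{The layered nuclear norm}
An orthogonal change of coordinates in $\mathbb R^m$ preserves $\|\beta\|_2$ and $\|x_{ij}\|_2$. We may therefore take the $X_k$ mutually orthogonal, with $\mu_k=\|X_k\|_F^2$ nonincreasing. Set $X_k=0$ for $k>m$, and let
\[
\tau^2=\sum_k\mu_k=\sum_{ij}\|x_{ij}\|_2^2,\qquad
\mathcal V_l=\operatorname{span}\{X_k:1\le k<2^l\}.
\]
Fix an integer $r\ge1$, and let $J$ be the smallest positive integer with $r2^J\ge D$. We construct two increasing sequences of orthogonal projections in $\mathbb R^n$. Start with $U_0=W_0=0$, and for $l=1,\dots,J-1$ do the following.
\begin{enumerate}
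\item Find a Frobenius orthonormal basis $Z_1,\dots,Z_q$ of $\{V-U_{l-1}VW_{l-1}:V\in\mathcal V_l\}$.
\item Let $U_l$ project onto the span of the range of $U_{l-1}$ and the eigenvectors of $\sum_aZ_aZ_a^\top$ with eigenvalue above $1/(400r)$.
\item Define $W_l$ in the same way from $W_{l-1}$ and $\sum_aZ_a^\top Z_a$.
\end{enumerate}
Finally let $U_J=W_J$ be the identity. The layers
\[
\Pi_lB=U_lBW_l-U_{l-1}BW_{l-1},\qquad l=1,\dots,J,
\]
are mutually orthogonal projections on $\mathbb R^{n\times n}$ that sum to the identity. For a constant $\gamma>0$, the layered nuclear norm is
\begin{equation}\label{eq:norm}
\Omega(\Theta)=\sum_{l=1}^J\lambda_l\|\Pi_l\Theta\|_*,\qquad \lambda_l=\gamma\sqrt{2^{l-J}D}.
\end{equation}
The matrices in steps 2 and 3 have trace $q<2^l$, so step $l$ adds at most $400r2^l$ dimensions. With $d_l=800r2^l$, the definition of $J$ gives
\begin{equation}\label{eq:sizes}
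\begin{gathered}
\lambda_l\le\gamma\sqrt{r2^l}\quad(l\le J),\\
\rank U_l,\ \rank W_l\le d_l\le800D,\qquad \lambda_l\ge\gamma\sqrt{d_l}/40\quad(1\le l<J).
\end{gathered}
\end{equation}

\subsection{Estimation}
Let $\cT$ be the convex set of pairs $(\Theta,\beta)$ such that $\|\beta\|_2\le K_\beta$ and all entries of $\Theta+\cX\otimes\beta$ lie in $\cI$. Let $(\wh\Theta,\wh\beta)\in\cT$ be any measurable solution, up to an additive error $rn$, of
\begin{equation}\label{eq:est}
\min_{(\Theta,\beta)\in\cT}F(\Theta,\beta),\qquad F(\Theta,\beta)=-\ell(\Theta+\cX\otimes\beta)+\Omega(\Theta).
\end{equation}
Our estimates are $\wh\eta_r=\wh\Theta+\cX\otimes\wh\beta$ and $\wh P_r=b'(\wh\eta_r)$.

The projected subgradient method solves \eqref{eq:est} in polynomial time. Suppose $\tau\le nK_x$, and use the variables $\eta=\Theta+\cX\otimes\beta$ and $nK_x\beta$. The feasible set becomes a box times a ball, of diameter $O(n)$. Since $\Omega(B)\le\gamma\sqrt2\,n\|B\|_F$, the objective has Lipschitz constant $O(n+\|A\|_F)$. The error after $t$ steps is at most a constant times the product of these two quantities divided by $\sqrt t$. So $O(1+(n+\|A\|_F)^2/r^2)$ steps suffice. Each takes $J=O(\log n)$ singular value decompositions and $O(Jn^3+mn^2)$ other operations.

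\section{Theoretical properties}\label{sec:theory}
The assumptions of the WLZ theorem, in their numbering, are as follows.
\begin{itemize}
\item[A3.] $\|\Theta^*\|_{\max}\le K_\theta$ and $\rank(\Theta^*)\le r$.
\item[A4.] $\|\beta^*\|_2\le K_\beta$.
\item[A5.] $\|x_{ij}\|_2\le K_x$ for all $i,j$.
\end{itemize}
We work with the larger class
\[
\cM_r=\{\Theta+\cX\otimes\beta:(\Theta,\beta)\in\cT,\ \rank(\Theta)\le r\}.
\]
Under A3--A5 we take $\cI=[-K,K]$ with $K=K_\theta+K_\beta K_x$, so that $\eta^*\in\cM_r$. Then S1 only asks that the family be defined near $\cI$, which is automatic for Bernoulli, binomial, Poisson and Gaussian edges.

Throughout, $\gamma$ is a sufficiently large constant, depending only on $(b,\cI)$ in S1 and on $K$ in S2. Positive constants $c,C$ may depend on these quantities and on $\gamma,K_\beta,K_x$. They never depend on $n,m,r,\rho$ or the covariates.

\begin{theorem}\label{thm:main}
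Assume A5 and either S1 or S2. For all $m$ and $1\le r\le n$,
\[
\sup_{\eta^*\in\cM_r}n^{-2}\,\E\|\wh P_r-P\|_F^2\le C\min\Big\{\frac{\rho r}{n},\rho^2\Big\}.
\]
Conversely, if the entries of $A$ are independent, then for every design and every estimator the supremum is at least $c\min\{\rho r/n,\rho^2\}$.

In particular, in S1 under A3--A5,
\[
n^{-2}\,\E\|\wh P_r-P\|_F^2\le Cr/n .
\]
The matching lower bound holds on this smaller class, with $c$ also depending on $K_\theta>0$.
\end{theorem}

Thus covariates satisfying A4 and A5 leave the rate unchanged, however many there are and however closely they resemble the latent effects. In S2, $\|P\|_F^2$ is of order $\rho^2n^2$. The relative error therefore tends to zero whenever $D/r\to\infty$, and the lower bound shows that this condition is necessary for uniform consistency.

The rank can be selected by the method of Lepski (1991). Let $\mathcal S=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$. For a sufficiently large constant $C_*$, let $\wh r$ be the smallest $s\in\mathcal S$ such that
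\[
\|\wh P_s-\wh P_t\|_F^2\le C_*\rho tn\quad\text{for all }t\in\mathcal S\text{ with }t\ge s.
\]

\begin{corollary}\label{cor:adapt}
The upper bound of Theorem \ref{thm:main} holds for $\wh P_{\wh r}$, for every $1\le r\le n$.
\end{corollary}

In applications the model holds only approximately. The next result compares the estimator with every feasible pair, with leading constant one.

\begin{theorem}\label{thm:mis}
Assume A5 and either S1 or S2, and let $\eta^*$ be any matrix with entries in $\cI$. For every $r\ge1$,
\[
\E\,\KL(\wh\eta_r)\le\inf_{(\Theta,\beta)\in\cT}\Big\{\KL(\Theta+\cX\otimes\beta)+C\sqrt D\sum_{k>r}\sigma_k(\Theta)\Big\}+Crn .
\]
In particular, $\E\,\KL(\wh\eta_r)\le\inf_{\eta\in\cM_r}\KL(\eta)+Crn$.
\end{theorem}

On the same scale, the proof of Theorem 3.2 of WLZ has the factor $n$ in place of $\sqrt D$. Since $m$ is unrestricted, our results also cover nonlinear covariate effects.

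\paragraph{Nonparametric covariate effects in a sparse network.}
Let $\operatorname{logit}(p_{ij})=\log\rho+\theta^*_{ij}+f(z_{ij})$, with $\Theta^*$ as in A3 and arbitrary attributes $z_{ij}$. Suppose $f$ has norm at most $K_\beta$ in a reproducing kernel Hilbert space whose kernel is bounded by $K_x^2$. Factoring the kernel matrix gives $f(z_{ij})=x_{ij}^\top\beta^*$ with $m\le n^2$, and A4 and A5 hold. The intercept adds one to the rank, so
\[
\E\|\wh P_{r+1}-P\|_F^2\big/\|P\|_F^2\le Cr/D .
\]

\section{Results on a synthetic network}\label{sec:synthetic}
We now show that no choice of $R$ gives \eqref{eq:wlz} the rate of Theorem \ref{thm:main}. Let $S$ be an $n\times n$ submatrix of a Sylvester--Hadamard matrix of order less than $2n$. Its entries are $\pm1$ and $\|S\|\le\sqrt{2n}$. Take any $u\in\{\pm n^{-1/2}\}^n$, and generate independent binary edges from the logistic model with one covariate,
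\begin{equation}\label{eq:example}
\Theta^*=nuu^\top,\qquad X=n^{-1/4}S-\Theta^*,\qquad \beta^*=1 .
\end{equation}
Then A3--A5 hold with $r=K_\theta=K_\beta=1$ and $K_x=2$. Moreover $\rank(X)\ge n/2-1$, so the parameters are identifiable for large $n$.

\begin{theorem}\label{thm:slow}
There is $c>0$ such that, in model \eqref{eq:example}, the following holds with probability tending to one. For every $R\ge0$, every solution of \eqref{eq:wlz} satisfies
\[
n^{-2}\|\wt P-P\|_F^2\ge c\,n^{-1/2}.
\]
This remains true if the nuclear norm constraint is replaced by a nuclear norm penalty of any weight. It also remains true if either or both of the constraints $|\beta|\le1$ and $\|\Theta+\beta X\|_{\max}\le3$ are added.
\end{theorem}

The event does not depend on $R$, so the theorem covers cross-validation and oracle tuning. The bound matches the rate in the WLZ proof at $r=1$, while $\wh P_1$ has error $O(1/n)$ on the same network. The two optional constraints are exactly those defining $\cT$, so the gain comes from the layering.

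\section{Discussion}\label{sec:disc}
For estimating $P$, the separation conditions in earlier work reflect the choice of penalty. The ordinary nuclear norm needs some such condition to attain $r/n$, and the layered norm needs none.

The results concern the mean matrix. We make no claim about $\wh\Theta$ and $\wh\beta$ separately, since their targets need not be identifiable, and $\wh\Theta$ need not have rank $r$. The method takes $\cI$ and $K_\beta$ as inputs, and rank selection also uses $K_x$. The numerical constants are not optimized, and for logistic and Poisson edges our $C$ grows exponentially in $K$. We have not studied the method numerically. It would be interesting to know whether a single norm, constructed without $r$, is optimal for all ranks.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adamczak, R., Lata{\l}a, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2012). Chevet type inequality and norms of submatrices. \emph{Studia Math.} 210. arXiv:1107.4066.
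\item Agarwal, A., Choi, J. and Yuan, M. (2026). Flexible matrix estimation with side information. arXiv:2603.24833.
\item Dalalyan, A. S., Hebiri, M. and Lederer, J. (2017). On the prediction performance of the Lasso. \emph{Bernoulli} 23.
\item Davenport, M. A., Plan, Y., van den Berg, E. and Wootters, M. (2014). 1-bit matrix completion. \emph{Inf. Inference} 3.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. arXiv:2305.16892.
\item Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.
\item Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.} 39.
\item Lafond, J. (2015). Low rank matrix completion with exponential family noise. \emph{COLT}.
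\item Law, M., Ritov, Y., Zhang, R. and Zhu, Z. (2021). Rank-constrained least-squares: prediction and inference. arXiv:2111.14287.
\item Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. \emph{Random Structures Algorithms} 51. arXiv:1506.00669.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Lepski, O. V. (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35.
\item Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. \emph{J. Mach. Learn. Res.} 21. Earlier version: arXiv:1705.02372.
\item Moon, H. R. and Weidner, M. (2018). Nuclear norm regularized estimation of panel regression models. arXiv:1810.10987.
\item Oymak, S. and Hassibi, B. (2010). New null space results and recovery thresholds for matrix rank minimization. arXiv:1011.6326.
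\item Robin, G., Klopp, O., Josse, J., Moulines, \'E. and Tibshirani, R. (2020). Main effects and interactions in mixed and incomplete data frames. \emph{J. Amer. Statist. Assoc.} 115.
\item Wu, Y.-J., Levina, E. and Zhu, J. (2017). Generalized linear models with low rank effects for network data. arXiv:1705.06772.
\item Zeleneev, A. and Zhang, W. (2025). Tractable estimation of nonlinear panels with interactive fixed effects. arXiv:2511.15427.
\item Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.} 11.
\end{list}}

\appendix
\section{Proof of theorems}
We begin with the deterministic property of $\Omega$ on which the upper bounds rest.

\begin{lemma}\label{lem:key}
For every design, every $\Theta$ of rank at most $r$, and all $H\in\mathbb R^{n\times n}$ and $\delta\in\mathbb R^m$,
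\[
\Omega(\Theta)-\Omega(\Theta+H)+\tfrac12\Omega(H)\le15\gamma\sqrt{rD}\,\|H+\cX\otimes\delta\|_F+70\gamma r\tau\|\delta\|_2 .
\]
\end{lemma}

\begin{proof}
Put $V=\cX\otimes\delta$ and $\Delta=H+V$. For $l\ge0$ let $V_l=\sum_{k<2^l}\delta_kX_k\in\mathcal V_l$ and $t_l=\|V-V_l\|_F$. For $1\le l\le J$ let
\[
Y_l=\Pi_lV_{l-1},\qquad G_l=\Pi_l(\Delta-V+V_{l-1}),\qquad g_l=\|\Pi_l\Delta\|_F+t_{l-1}.
\]
Then $Y_1=0$, $\Pi_lH=G_l-Y_l$ and $\|G_l\|_F\le g_l$. With sums over $1\le l\le J$, define
\[
N_{\rm op}=\sum\lambda_l\|Y_l\|,\quad N_F=\sum\lambda_l\|\Pi_lV\|_F,\quad
B=\sum\lambda_lg_l,\quad T=\sum\lambda_lt_{l-1}\le B .
\]

\emph{Step 1: $N_{\rm op}$ in terms of $N_F$.} Fix $1\le l<J$ and let $Z=V_l-U_{l-1}V_lW_{l-1}=\sum_{l'\ge l}\Pi_{l'}V_l$. Expand $Z$ in the basis $Z_a$ from step $l$ of the construction. If $y$ is a unit vector with $U_ly=0$, Cauchy--Schwarz gives
\[
\|Z^\top y\|_2^2\le\|Z\|_F^2\;y^\top\Big(\sum_aZ_aZ_a^\top\Big)y\le\|Z\|_F^2/(400r).
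\]
The same bound holds for $\|Zy\|_2^2$ if $W_ly=0$. Now
\[
Y_{l+1}=\Pi_{l+1}Z=(U_{l+1}-U_l)ZW_{l+1}+U_lZ(W_{l+1}-W_l),
\]
and the two summands have orthogonal column spaces. With $\omega=(200r)^{-1/2}$, it follows that
\[
\|Y_{l+1}\|\le\omega\|Z\|_F\le\omega\Big(\sum_{l'\ge l}\|\Pi_{l'}V\|_F+t_l\Big).
\]
Multiply by $\lambda_{l+1}=\sqrt2\lambda_l$ and sum. Since $\sqrt2\sum_{l\le l'}\lambda_l\le5\lambda_{l'}$,
\begin{equation}\label{eq:op}
N_{\rm op}\le\omega(5N_F+T).
\end{equation}

\emph{Step 2: $N_F$ in terms of $N_{\rm op}$.} We have
\[
\|Y_l\|_F^2=\ip{Y_l}{G_l}-\ip{Y_l}{\Pi_lH}\le\|Y_l\|_Fg_l+\|Y_l\|\,\|\Pi_lH\|_* ,
\]
so $\|Y_l\|_F\le g_l+(\|Y_l\|\,\|\Pi_lH\|_*)^{1/2}$. Also $\|\Pi_lV\|_F\le\|Y_l\|_F+g_l$. Summing and using Cauchy--Schwarz gives $N_F\le2B+\sqrt{N_{\rm op}\Omega(H)}$. Insert this in \eqref{eq:op}:
\[
N_{\rm op}\le11\omega B+5\omega\sqrt{N_{\rm op}\Omega(H)}
\le11\omega B+\tfrac12N_{\rm op}+\tfrac{25}2\omega^2\Omega(H).
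\]
Therefore
\begin{equation}\label{eq:absorb}
4rN_{\rm op}\le88r\omega B+100r\omega^2\Omega(H)\le7\sqrt r\,B+\tfrac12\Omega(H).
\end{equation}

\emph{Step 3: the change in the penalty.} As in Oymak and Hassibi (2010), we use Mirsky's inequality $\|M+M'\|_*\ge\sum_k|\sigma_k(M)-\sigma_k(M')|$. Since $\rank(\Pi_l\Theta)\le2r$, it gives
\begin{align*}
\|\Pi_l\Theta\|_*-\|\Pi_l(\Theta+H)\|_*
&\le2\sum_{k\le2r}\sigma_k(\Pi_lH)-\|\Pi_lH\|_*\\
&\le2\sqrt{2r}\,g_l+4r\|Y_l\|-\|\Pi_lH\|_* .
\end{align*}
Sum with weights $\lambda_l$. By \eqref{eq:absorb} and $\sum\lambda_l^2\le2\gamma^2D$,
\[
\Omega(\Theta)-\Omega(\Theta+H)+\tfrac12\Omega(H)\le10\sqrt r\,B\le15\gamma\sqrt{rD}\,\|\Delta\|_F+10\sqrt r\,T .
\]

\emph{Step 4: the tails.} Let $\delta^{(h)}$ consist of the coordinates $2^{h-1}\le k<2^h$ of $\delta$. Then $t_{l-1}\le\sum_{h\ge l}\sqrt{\mu_{2^{h-1}}}\,\|\delta^{(h)}\|_2$. Monotonicity of $\mu_k$ gives $\sum_{h\ge1}2^h\mu_{2^{h-1}}\le4\tau^2$. By \eqref{eq:sizes}, the bound $\sum_{l\le h}2^{l/2}\le\frac72\,2^{h/2}$, and Cauchy--Schwarz,
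\[
T\le\tfrac72\gamma\sqrt r\sum_{h\ge1}\sqrt{2^h\mu_{2^{h-1}}}\,\|\delta^{(h)}\|_2\le7\gamma\sqrt r\,\tau\|\delta\|_2 .\qedhere
\]
\end{proof}

Next we control the noise $E=A-P$. Write $|\xi|_q=(\E|\xi|^q)^{1/q}$ and $\cX^*M=(\ip{X_k}{M})_{k\le m}$. The \emph{triangular parts} of a matrix are its restrictions to $i\le j$ and to $i>j$. Each triangular part of $A$ has independent entries.

\begin{lemma}\label{lem:chevet}
There is $C_0$, depending only on $(b,\cI)$ in S1 and absolute in S2, with the following property. For fixed orthogonal projections $U,W$ of rank at most $d$, any fixed matrix $M$, and $q\ge1$,
\[
\big|\,\|UEW\|\,\big|_q\le C_0(\sqrt d+q),\qquad |\ip ME|_4\le C_0\|M\|_F .
\]
In particular, $\PP(\|UEW\|>2eC_0\sqrt d)\le e^{-\sqrt d}$ for $d\ge1$.
\end{lemma}

\begin{proof}
It suffices to treat each triangular part. Its entries are centered and satisfy $\PP(|E_{ij}|>t)\le Ce^{-ct}$, because their moment generating functions are uniformly bounded near zero. The second bound follows by expanding the fourth power.

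For the first, let $\Gamma$ have independent symmetric exponential entries of variance one. Lemma 4.6 of Ledoux and Talagrand (1991) compares two sequences of independent symmetric variables with $\PP(|\xi_i|>t)\le C\,\PP(|\xi_i'|>t)$ for all $t>0$, where $C\ge1$. It gives $|\,\|\sum\xi_iv_i\|\,|_q\le C|\,\|\sum\xi'_iv_i\|\,|_q$ for vectors $v_i$ in any normed space. After symmetrization we may thus replace $E$ by a constant multiple of $\Gamma$.

Let $K_1,K_2$ be symmetric convex bodies in the Euclidean unit ball, and let $g$ be a column of $\Gamma$. Theorems 3.1 and 2.4 of Adamczak et al.\ (2012) give
\[
\E\sup_{x\in K_1,\,y\in K_2}x^\top\Gamma y\le C\Big(\E\sup_{x\in K_1}g^\top x+\E\sup_{y\in K_2}g^\top y\Big),
\]
and show that the supremum exceeds its mean by $t$ with probability at most $e^{-c\min(t,t^2)}$. By approximation this applies to the unit balls of the ranges of $U$ and $W$, where the right side is at most $2C\sqrt d$. Integrating the tail gives the moment bound. The last claim is Markov's inequality with $q=\sqrt d$.
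\end{proof}

\begin{lemma}\label{lem:noise}
For $\gamma$ large enough, $E=\bar E+E'+E''$, where $\|\Pi_l\bar E\|\le\lambda_l/2$ for all $l$ and
\[
\big|\,\|E'\|_F\big|_4\le C,\qquad \big|\,\|E''\|_1\big|_2\le Cn,\qquad \big|\,\|\cX^*\bar E\|_2\big|_2\le C\tau .
\]
\end{lemma}

\begin{proof}
\emph{The inner layers.} For $l<J$ let $\cB_l=\{\|\Pi_lE\|>\lambda_l/2\}$. We have $\|\Pi_lE\|\le2\|U_lEW_l\|$ and $\|\Pi_lE\|_F\le\sqrt{d_l}\,\|U_lEW_l\|$. If $\gamma\ge320eC_0$, then \eqref{eq:sizes} and Lemma \ref{lem:chevet} give $\PP(\cB_l)\le e^{-\sqrt{d_l}}$. By H\"older's inequality,
\begin{equation}\label{eq:inner}
\sum_{l<J}\big|\,\|\Pi_lE\|_F1_{\cB_l}\big|_4\le C\sum_{l<J}d_le^{-\sqrt{d_l}/8}\le C .
\end{equation}

\emph{The last layer.} We construct $E''$ so that, with $\cB_J=\{\|\Pi_J(E-E'')\|>\lambda_J/2\}$,
\begin{equation}\label{eq:last}
\big|\,\|E-E''\|_F1_{\cB_J}\big|_4\le C,\qquad
|\ip M{E''}|_4\le Ce^{-D}\|M\|_F\quad\text{for every fixed }M .
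\end{equation}
In S1 take $E''=0$ and repeat the preceding argument with $d=n$.

In S2 put $h=e^KD\ge1$, so that $p_{ij}\le h/n$. View each triangular part of $A$ as a bipartite graph between $n$ rows and $n$ columns. Call a vertex heavy if its degree in that graph exceeds $20h$. Let $E''$ be the indicator matrix of the edges, in the two graphs, that have a heavy endpoint.

Chernoff's bound gives $\PP(\text{degree}\ge t)\le e^{2h-t}$. The row degrees are independent, so the probability of at least $k=\lceil n/h\rceil$ heavy rows is at most $\binom nke^{-18hk}\le(eh\,e^{-18h})^k\le e^{-17n}$. The same holds for columns.

We now use Theorem 2.1 of Le et al.\ (2017). Consider a graph on $N$ vertices with independent edges, and let $d$ be $N$ times the largest edge probability. With probability at least $1-N^{-4}$, deleting the edges at any set of at most $10N/d$ vertices leaves an adjacency matrix within $C(\sqrt d+\sqrt{d'})$ of the original mean in spectral norm. Here $d'$ is the largest remaining degree and $C$ is absolute. In our graphs $N=2n$, $d\le2h$ and $d'\le20h$. Hence $\|E-E''\|$ is at most an absolute multiple of $\sqrt h$ with probability at least $1-Cn^{-4}$. For large $\gamma$ this gives $\PP(\cB_J)\le Cn^{-4}$. Since $\|E-E''\|_F\le n$, the first part of \eqref{eq:last} follows.

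For the second part, fix positions $e_1,\dots,e_4$ in one triangular part. Given that all are edges, an endpoint of $e_1$ is heavy with probability at most $2e^{2h-(20h-4)}\le2e^{-14h}$. So $\E\prod_sE''_{e_s}\le2e^{-14h}\,\E\prod_sA_{e_s}$. Let $M^{\rm abs}=[|M_{ij}|]$. Expanding the fourth power in each part and using $\|P\|_F\le h$,
\[
|\ip M{E''}|_4\le Ce^{-3h}|\ip{M^{\rm abs}}A|_4\le Ce^{-3h}(h+C_0)\|M\|_F\le Ce^{-D}\|M\|_F .
\]

\emph{The decomposition.} Let $\bar E=\sum_{l<J}\Pi_lE\,1_{\cB_l^c}+\Pi_J(E-E'')1_{\cB_J^c}$, which satisfies the spectral bounds. The remainder is
\[
E'=\sum_{l<J}\Pi_lE\,1_{\cB_l}+\Pi_J(E-E'')1_{\cB_J}-U_{J-1}E''W_{J-1}.
\]
The first two terms are bounded by \eqref{eq:inner} and \eqref{eq:last}. For the third, apply \eqref{eq:last} with $M=yz^\top$, where $y,z$ run over orthonormal bases of the ranges of $U_{J-1},W_{J-1}$. By \eqref{eq:sizes} there are at most $(800D)^2$ pairs, so $|\,\|U_{J-1}E''W_{J-1}\|_F|_4\le CDe^{-D}\le C$.

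Taking $M$ to be the all-ones matrix bounds $\|E''\|_1$. Taking $M=X_k$ in Lemma \ref{lem:chevet} and \eqref{eq:last} gives $\E\|\cX^*E\|_2^2+\E\|\cX^*E''\|_2^2\le C\tau^2$. Finally $\|\cX^*E'\|_2\le\tau\|E'\|_F$, which gives the bound on $\cX^*\bar E$.
\end{proof}

\begin{lemma}\label{lem:oracle}
Assume A5 and either S1 or S2. For each $r\ge1$ there is a random variable $\zeta_r\ge0$ with $\E\zeta_r^2\le Cn^2$ such that, for all $(\Theta,\beta)\in\cT$,
\[
\KL(\wh\eta_r)\le\KL(\Theta+\cX\otimes\beta)+C\sqrt D\sum_{k>r}\sigma_k(\Theta)+Crn+\zeta_r .
\]
\end{lemma}

\begin{proof}
Let $\eta=\Theta+\cX\otimes\beta$, $H=\wh\Theta-\Theta$, $\delta=\wh\beta-\beta$ and $\Delta=\wh\eta_r-\eta$. Let $\kappa=\min_\cI b''\ge c\rho$. Compare the estimator with the midpoint of the two pairs. Strong convexity gives
\[
F(\wh\Theta,\wh\beta)-rn\le\tfrac12F(\wh\Theta,\wh\beta)+\tfrac12F(\Theta,\beta)-\tfrac\kappa8\|\Delta\|_F^2 .
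\]
Since $\KL(\wh\eta_r)-\KL(\eta)=\ell(\eta)-\ell(\wh\eta_r)+\ip E\Delta$, we obtain
\begin{equation}\label{eq:basic}
\KL(\wh\eta_r)-\KL(\eta)\le2rn+\ip E\Delta+\Omega(\Theta)-\Omega(\Theta+H)-\tfrac\kappa4\|\Delta\|_F^2 .
\end{equation}
We have $\|\delta\|_2\le2K_\beta$ and $\|\Delta\|_{\max}\le|\cI|$. By Lemma \ref{lem:noise},
\[
\ip E\Delta\le\tfrac12\Omega(H)+2K_\beta\|\cX^*\bar E\|_2+\|E'\|_F\|\Delta\|_F+|\cI|\,\|E''\|_1 .
\]
Let $\Theta_r$ be a best rank $r$ approximation of $\Theta$. Replacing $\Theta$ by $\Theta_r$ in $\Omega(\Theta)-\Omega(\Theta+H)$ changes it by at most $2\Omega(\Theta-\Theta_r)\le14\gamma\sqrt D\sum_{k>r}\sigma_k(\Theta)$. Now apply Lemma \ref{lem:key} to $\Theta_r$. Its last term is at most $Crn$, because $\tau\le nK_x$. The terms in \eqref{eq:basic} that involve $\|\Delta\|_F$ total at most
\[
(15\gamma\sqrt{rD}+\|E'\|_F)\|\Delta\|_F-\tfrac\kappa4\|\Delta\|_F^2\le\frac{450\gamma^2rD+2\|E'\|_F^2}{\kappa}.
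\]
Since $1/\kappa\le D/\kappa\le Cn$, the lemma holds with
\[
\zeta_r=2\|E'\|_F^2/\kappa+2K_\beta\|\cX^*\bar E\|_2+|\cI|\,\|E''\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The bounds on $b''$ give $\|\wh P_r-P\|_F^2\le C\rho^2\|\wh\eta_r-\eta^*\|_F^2$. This is at most $C\rho^2n^2$ and also at most $C\rho\,\KL(\wh\eta_r)$. If $\eta^*\in\cM_r$, Lemma \ref{lem:oracle} at the true pair gives
\begin{equation}\label{eq:path}
\|\wh P_r-P\|_F^2\le C_1\rho(rn+\zeta_r).
\end{equation}
Taking expectations proves the upper bound.

The lower bound is a standard hypercube argument. Split the columns into $r$ groups of size at most $2n/r$, and let $g(j)$ be the group of column $j$. Let $\alpha$ be the midpoint of $\cI$. For $w\in\{\pm1\}^{n\times r}$, set
\[
\beta^*=0,\qquad\theta^*_{ij}=\alpha+\epsilon w_{i,g(j)},\qquad \epsilon^2=c_0\min\{1,r/D\}.
\]
This matrix has at most $r$ distinct columns, so it lies in $\cM_r$ for small $c_0$. If $\alpha=0$ and $c_0\le K_\theta^2$, it satisfies A3. Two laws whose sign matrices differ in one place have divergence at most $C\rho\epsilon^2n/r\le1/2$, and hence total variation distance at most $1/2$. Their means differ by at least $c\rho\epsilon$ on the corresponding entries. These sets of entries partition the matrix, so Assouad's lemma bounds the maximum of $\E\|\wh P-P\|_F^2$ below by $cn^2\rho^2\epsilon^2$.
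\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:adapt}]
Take $C_*\ge12C_1$ and put $\xi=\sum_{t\in\mathcal S}(\zeta_t-tn)_+$. Then $\E\xi\le\sum_{t\in\mathcal S}\E\zeta_t^2/(4tn)\le Cn$. Let $s$ be the smallest element of $\mathcal S$ with $s\ge\max\{r,\xi/n\}$, if one exists. For $t\in\mathcal S$ with $t\ge s$, we have $\eta^*\in\cM_t$ and $\zeta_t\le2tn$. So \eqref{eq:path} gives $\|\wh P_t-P\|_F^2\le3C_1\rho tn$. It follows that $\wh r\le s$, and
\[
\|\wh P_{\wh r}-P\|_F^2\le2\|\wh P_{\wh r}-\wh P_s\|_F^2+2\|\wh P_s-P\|_F^2\le C\rho sn\le C\rho(rn+\xi).
\]
If no such $s$ exists, then $\xi>n^2$, and the last bound holds because the loss never exceeds $C\rho^2n^2$. Take expectations.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mis}]
Lemma \ref{lem:oracle} does not use \eqref{eq:model}. Take expectations in it, and then the infimum over $\cT$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
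Put $\epsilon=n^{-1/4}$, so that $\eta^*=\epsilon S$. All $p_{ij}$ lie in $[1/4,3/4]$, and hence $|E_{ij}|\ge1/4$. By Lemma \ref{lem:chevet} and Chebyshev's inequality, with probability tending to one,
\[
\|E\|\le C\sqrt n,\qquad|\ip ES|\le n^{5/4}.
\]
The rest of the proof is deterministic on this event. Take a solution of any of the programs in the theorem, and write $\wt\eta=\wt\Theta+\wt\beta X$, $G=\wt P-P$ and
\begin{equation}\label{eq:delta}
\Delta=\wt\eta-\eta^*=\wt\Theta+(\wt\beta-1)\epsilon S-\wt\beta nuu^\top .
\end{equation}
Suppose $\|G\|_F\le an^{3/4}$. We derive a contradiction for a small absolute constant $a\in(0,1)$ and all large $n$. The constants $C$ below do not depend on $a$.

\emph{Optimality conditions.} The solution maximizes $\ell$ over $\|\Theta\|_*\le\|\wt\Theta\|_*$ and $|\beta|\le|\wt\beta|$, subject to the entrywise constraint if it is imposed. The pair $(0,0)$ satisfies that constraint strictly. So there is a multiplier $\Lambda$, supported on the entries where it is active, such that $Z=A-\wt P-\Lambda$ and $\nu=\|Z\|$ satisfy
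\begin{equation}\label{eq:kkt}
\ip Z{\wt\Theta}=\nu\|\wt\Theta\|_*,\qquad\wt\beta\ip ZX\ge0 .
\end{equation}
Without the entrywise constraint, $\Lambda=0$. Adding the two relations gives
\begin{equation}\label{eq:sum}
0\le\nu\|\wt\Theta\|_*\le\ip Z{\wt\eta}=\epsilon\ip ZS+\ip Z\Delta .
\end{equation}
Let $\wt\Theta=\sum_k\sigma_ky_kz_k^\top$ be a singular value decomposition with $\sigma_k>0$. The equality in \eqref{eq:kkt} forces $Zz_k=\nu y_k$ and $Z^\top y_k=\nu z_k$. With $L=\sum\sigma_ky_ky_k^\top$ and $L'=\sum\sigma_kz_kz_k^\top$, this gives
\begin{equation}\label{eq:polar}
Z\wt\Theta^\top=\nu L,\qquad Z^\top\wt\Theta=\nu L' .
\end{equation}
We will show that
\begin{gather}
\nu\ge\sqrt n/5,\qquad|\ip ZS|\le Ca\nu n^{5/4},\label{eq:f1}\\
1/2\le\wt\beta\le2,\label{eq:f2}\\
\|\Delta u\|_2+\|\Delta^\top u\|_2\le Cn^{7/8}.\label{eq:f3}
\end{gather}

\emph{Without the entrywise constraint.} Here $Z=E-G$. Thus $\sqrt n\,\nu\ge\|Z\|_F\ge n/5$ and $|\ip ZS|\le2an^{7/4}$, which gives \eqref{eq:f1}.

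The entries $G_{ij}$ and $\Delta_{ij}$ have the same sign, and $|G_{ij}|\ge c\min\{1,|\Delta_{ij}|\}$. By concavity, $Z_{ij}\Delta_{ij}$ is at most the gain in the log-likelihood of $A_{ij}$ from $\eta^*_{ij}$ to $\wt\eta_{ij}$, which is at most $\log4$. Also $|Z_{ij}|\le1$. Therefore
\begin{equation}\label{eq:point}
Z_{ij}\Delta_{ij}\le C|G_{ij}|,\qquad|\Delta_{ij}|\le C(|G_{ij}|+G_{ij}\Delta_{ij}).
\end{equation}
Since $\|G\|_1\le an^{7/4}$, \eqref{eq:sum} gives $\|\wt\Theta\|_*\le Can^{5/4}$ and $-\ip Z\Delta\le2an^{3/2}$. By \eqref{eq:delta},
\[
\ip G\Delta=\ip E\Delta-\ip Z\Delta\le Can^{7/4}+C|\wt\beta|n^{3/2}.
\]
By \eqref{eq:point}, $\|\Delta\|_1$ obeys a bound of the same form. Take the inner product of \eqref{eq:delta} with $S$:
\begin{equation}\label{eq:beta}
|\wt\beta-1|\,n^{7/4}\le\|\Delta\|_1+\sqrt{2n}\,(\|\wt\Theta\|_*+|\wt\beta|n)\le Can^{7/4}+C|\wt\beta|n^{3/2}.
\end{equation}
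This proves \eqref{eq:f2}.

It follows that $|\wt\theta_{ij}-\Delta_{ij}|\le3$. By \eqref{eq:polar} and \eqref{eq:point},
\[
0\le\nu L_{ii}=\sum_jZ_{ij}\wt\theta_{ij}\le Cn .
\]
Hence $L_{ii}\le C\sqrt n$ and $\sum_jG_{ij}\wt\theta_{ij}\le\sum_jE_{ij}\wt\theta_{ij}$. Using \eqref{eq:point} again,
\[
\sum_j|\Delta_{ij}|\le C\sum_j|G_{ij}|+C\Big|\sum_jE_{ij}\wt\theta_{ij}\Big| .
\]
By Cauchy--Schwarz, $(\sum_jE_{ij}\wt\theta_{ij})^2\le L_{ii}\sum_k\sigma_k(Ez_k)_i^2$. Therefore
\[
n\|\Delta u\|_2^2\le\sum_i\Big(\sum_j|\Delta_{ij}|\Big)^2\le Cn\|G\|_F^2+C\sqrt n\,\|E\|^2\|\wt\Theta\|_*\le Cn^{11/4}.
\]
The same argument for columns completes \eqref{eq:f3}.

\emph{With the entrywise constraint.} Now $\|\Delta\|_F\le C\|G\|_F\le Can^{3/4}$. This gives \eqref{eq:f3} and $\|\Delta\|_1\le Can^{7/4}$. An active entry has $|\Delta_{ij}|\ge2$, so there are at most $Ca^2n^{3/2}$ of them. Elsewhere $Z=E-G$, so again $\sqrt n\,\nu\ge\|Z\|_F\ge n/5$. Then $\|\Lambda\|_F\le\|Z\|_F+n\le6\sqrt n\,\nu$, and the size of the support gives $|\ip\Lambda S|\le Ca\nu n^{5/4}$. This proves \eqref{eq:f1}. Since $\ip Z\Delta\le\sqrt n\,\nu\|\Delta\|_F$, \eqref{eq:sum} gives $\|\wt\Theta\|_*\le Can^{5/4}$. Thus \eqref{eq:beta} holds, and so does \eqref{eq:f2}.

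\emph{The contradiction.} Let $s=\wt\beta n\ge n/2$. By \eqref{eq:delta}, \eqref{eq:f2} and \eqref{eq:f3}, both $\wt\Theta u$ and $\wt\Theta^\top u$ are within $Cn^{7/8}$ of $su$. Hence \eqref{eq:polar} gives
\[
2s\,u^\top Zu+C\nu n^{7/8}\ge\nu\,u^\top(L+L')u\ge2\nu\,u^\top\wt\Theta u\ge2\nu(s-Cn^{7/8}).
\]
So $u^\top Zu\ge\nu/2$ for large $n$. Since $\wt\beta>0$, \eqref{eq:kkt} and \eqref{eq:f1} yield
\[
0\le\ip ZX=\epsilon\ip ZS-n\,u^\top Zu\le(Ca-\tfrac12)\nu n,
\]
which is false for small $a$. Therefore $n^{-2}\|G\|_F^2>a^2n^{-1/2}$.
\end{proof}

\end{document}
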